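# Tubes Thinner Than the Model Error: Near-Minimax Learning of Hölder Uncertainty from Noiseless Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction certifies a contraction-based tube for any uncertainty predictor, but it does not say how much training data a thin tube requires. We determine this amount, up to logarithmic factors, for continuous-time systems with $n\ge2$ states and $m$ inputs. The uncertainty is an arbitrary function of the state and input with a known Hölder bound of order $\beta\ge1$. Rollouts are noiseless, may start anywhere, and have no input rate limit. The closed loop has bounded disturbance gain, and some input can drive the state across the direction of each task. Under these conditions, a tube of radius $\varepsilon$ around the predicted trajectory takes $\varepsilon^{-q}$ rollouts, where $q=\max\{(n-2)/\beta,\ 2(n-1)/(2\beta+1)\}$. This is polynomially fewer than are needed to make the model error smaller than $\varepsilon$, or to obtain the same tube by training along the task references. The same exponent governs bounded-gain tracking under matched uncertainty with $\beta\ge2$ and input sensitivity at most $1/2$. We also determine the exponent for tubes valid simultaneously for all plans with inputs bounded in $C^k$, $k\ge2$. These tubes justify constraint tightening without exchangeability.

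## I. Introduction

Learning-based robust control usually has three steps: fit a model of the uncertainty, bound the size of its error, and convert that bound into a tube. Contraction theory [2]–[4] performs the last step for nonlinear systems. The error bound often comes from a Lipschitz constant [5]–[7]. In this scheme, the tube can shrink only as fast as the model error.

Conformal prediction [8] replaces the prior error bound by a calibrated one. Wei, Ornik, and Tsukamoto [1] calibrate the largest closed-loop residual along a trajectory and obtain a contraction tube for unstructured uncertainty in both the state and the input. Related work treats constraint tightening [9] and, under a sensitivity bound, the distribution shift caused by redesigning the policy [10]. The guarantee of [1] holds however poor the predictor is. It leaves open how thin the tube can be made with a given number of rollouts, and how much more it costs to let a planner choose its plan after seeing the data.

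Known optimal rates for nonparametric differential equations concern estimation of the vector field [11]–[13]. For example, the bound in [11] contains the $\beta$th power of the distance to the observed trajectories. Active learning from curve observations has been studied with Gaussian process priors [14]. To our knowledge, the minimax number of rollouts needed for a tube has not been determined.

In this paper, we determine it for noiseless rollouts with free resets and no input rate limit. We assume a known Hölder bound, bounded disturbance gain, and a crossing condition that excludes hovering. Define

$$
q(\rho)=\max\left\{\frac{n-2+\rho}{\beta},\ \frac{2(n-1)}{2\beta+1-\rho}\right\},\qquad 0\le\rho<1. \tag{1}
$$

Up to logarithmic factors, our results are as follows.

1. A tube of radius $\varepsilon$ around the predicted trajectory of a task revealed after training takes $\varepsilon^{-q(0)}$ rollouts. The uncertainty may be unmatched and non-affine in the input (Theorems 1 and 3).
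2. Tracking a nominal reference with bounded gain has the same exponent, for matched uncertainty with $\beta\ge2$ and input sensitivity at most $1/2$ (Theorems 2 and 3).
3. A tube valid for all plans with inputs bounded in $C^k$, $k\ge2$, takes $\varepsilon^{-q(1/k)}$ rollouts (Theorems 1 and 3).
4. Making the residual itself small, or using a deterministic learner, takes at least $\varepsilon^{-(n-1)/\beta}$ rollouts. Training along the task references takes at least $\varepsilon^{-(n+m-1)/\beta}$ (Theorem 4).

Since $q(\rho)<(n-1)/\beta$, the usual three-step scheme is polynomially suboptimal. The reason is geometric. At resolution $w$, a rollout that follows one task gives information about that task only, whereas a rollout across the tasks meets about $1/w$ of them. A random sample of such crossings does not determine the uncertainty pointwise. It does estimate its *signed integral* along each task, and only this integral matters for the tube.

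Several ingredients are classical. The half-order gain from randomized integration is due to Bakhvalov [15]. Multilevel sampling and the appearance of two regimes come from Heinrich and Sindambiwe's work on parametric integration from point values [16], the closest precursor of our method. A gain of one dimension in estimating integral curves from noisy point samples appears in [17]. We also use inverse-probability weighting [18], local polynomial approximation [19], and the change of variables of averaging theory [20]. The new difficulties are that the samples lie on trajectories of the unknown system, and that the learned trajectory depends on the estimation error.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|a\wedge b\|$ for the area of the parallelogram spanned by $a$ and $b$. A function belongs to $\mathcal C(\beta,L)$ if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Thus $\beta=1$ is the Lipschitz case. Constants $c,C>0$ may change between lines. They depend on the fixed problem data, but not on $\varepsilon,\delta,T,H$, or the particular uncertainty.

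## II. Preliminaries and Problem Formulation

### A. Contraction Theory

Consider

$$
\dot x=F(x,u)=F_0(x,u)+\zeta(x,u),\qquad F_0(x,u)=f(x)+B(x)u, \tag{2}
$$

where $x\in\mathbb R^n$, $n\ge2$, and $u$ lies in a compact box $\mathcal U\subset\mathbb R^m$. The known functions $f,B$ are smooth and bounded, with bounded derivatives. Unless stated otherwise, the unknown $\zeta$ belongs to $\mathcal C(\beta,L)$ for known $\beta\ge1$ and $L$. The letter $P$ denotes either $F$ or $F_0$. We take $P=F$ except in Theorem 2.

**Definition 1 (Robust task).** A *task* is an initial state $x_0$ and a $K$-Lipschitz policy $\kappa:[0,T]\times\mathbb R^n\to\mathcal U$. Its *$P$-trajectory* solves $\dot x=P(x,\kappa(t,x))$ from $x_0$. The task is *robust for $P$* if, on every interval $[0,t_1]\subset[0,T]$,

$$
\dot y=P(y,\kappa(t,y))+d(t),\qquad y(0)=x_0, \tag{3}
$$

and $\sup\|d\|\le1/K$ together imply $\sup\|y-x\|\le K\sup\|d\|$.

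A closed loop that contracts at rate $\lambda$ in a metric $\underline mI\preceq M\preceq\overline mI$ has disturbance gain at most $\sqrt{\overline m/\underline m}/\lambda$, independently of $T$ [2], [4]. On a fixed horizon, every task is robust for a suitable constant, by Grönwall's inequality.

Define the signed norm $\|d\|_*=\sup_I\|\int_Id\,dt\|$, where $I$ ranges over intervals of length at most one.

**Lemma 1.** For a task robust for $P$, if $\|d\|_*\le c$ on $[0,t_1]$, then the solution of (3) satisfies $\|y-x\|\le C\|d\|_*$ on $[0,t_1]$.

*Proof.* Let $\dot\eta=-\eta+d$ and $\eta(0)=0$. Then

$$
\eta(t)=\int_0^\infty e^{-r}\int_{\max(t-r,0)}^t d(s)\,ds\,dr.
$$

The inner integral has norm at most $(r+1)\|d\|_*$, so $\|\eta\|\le2\|d\|_*$. The closed-loop field is Lipschitz, so $y-\eta$ solves (3) with a disturbance bounded by $C\|\eta\|$. Apply Definition 1. ∎

### B. Conformal Prediction

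**Lemma 2** ([8]). Let $N_2$ calibration scores and one test score be exchangeable, and suppose $j_\alpha=\lceil(1-\alpha)(N_2+1)\rceil\le N_2$. With probability at least $1-\alpha$, the test score is at most the $j_\alpha$th smallest calibration score.

### C. Problem Formulation

A *rollout* starts from a chosen state, applies an input with values in $\mathcal U$ for at most unit time, and reveals $x(t)$ and $\zeta(x(t),u(t))$. These are the measurements used in [1]. A *learner* may be randomized and adaptive, and may use any causal feedback with a unique closed-loop solution. Training ends before the task is revealed.

Fix a compact operating set $\mathcal Z\subset\mathbb R^n\times\operatorname{int}\mathcal U$. A trajectory *stays in $\mathcal Z$* if its state–input pair does.

**Assumption 1 (Crossing).** There is a known $c_0>0$ such that each $(x,u)\in\mathcal Z$ admits $v\in\mathcal U$ with $\|P(x,u)\wedge F(x,v)\|\ge c_0$.

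For small $\zeta$, this holds if $\operatorname{rank}B\ge2$ and $F_0\ne0$ on $\mathcal Z$. With a single input, it holds if $F_0$ and $B$ are linearly independent there.

**Definition 2 (Complexity).** The *shifted curves* of a task with $P$-trajectory $x$ are

$$
t\mapsto\big(x(t)+e_0,\ \kappa(t,x(t)+e_0)\big),\qquad\|e_0\|\le1.
$$

A family of tasks has *complexity* $(\rho,H)$, with $0\le\rho<1$ and $H\ge1$, if the following holds. On every interval of length at most one and for every $r\in(0,1]$, its shifted curves can be covered by $\exp(Hr^{-\rho}\log(2/r))$ sup-norm balls of radius $r$.

Any $N_2$ tasks have complexity $(0,C\log(2N_2))$.

For planning, let $\mathcal T_k$, $k\ge2$, be the following family. Its references $(\bar x,\bar u)$ are nominal solutions with $x_0=\bar x(0)$ in a bounded set and $\bar u$ in a ball of $C^k$. Its policies are $\bar u(t)+k_{\rm fb}(x,\bar x(t))$, saturated to $\mathcal U$, where $k_{\rm fb}$ is a fixed Lipschitz function with $k_{\rm fb}(x,x)=0$.

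On a unit interval, a shifted curve of $\mathcal T_k$ is a Lipschitz function of $\bar u$, the shift, and the two states at the left endpoint. These states have norm $O(1+T)$, and a $C^k$ ball has metric entropy $O(r^{-1/k})$ [21]. Hence $\mathcal T_k$ has complexity $(1/k,C\log(2+T))$.

**Problem.** Find the least number of rollouts needed to

1. enclose the true trajectory of a new task in a tube of radius $\varepsilon$, centered on a prediction or, with compensation, on the nominal reference; and
2. provide prediction tubes of radius $\varepsilon$ for all tasks in $\mathcal T_k$ simultaneously.

## III. Experiment Design and Uncertainty Prediction

We first describe a deterministic design that would identify $\zeta$ pointwise. The learner will run only a random part of it.

### A. Crossing Rollouts

*Patches.* Cover $\mathcal Z$ by finitely many small balls centered at points $(x_a,u_a)\in\mathcal Z$. Choose smooth functions $\chi_a$ supported in these balls such that $\chi=\sum_a\chi_a$ equals one on a neighborhood of $\mathcal Z$. Evaluating $F(x_a,\cdot)$ at $u_a$ and on a fixed grid of $\mathcal U$ takes $O(1)$ rollouts. It yields $v_a$ with $\|P(x_a,u_a)\wedge F(x_a,v_a)\|\ge c_0/2$.

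Use state coordinates $\xi=A_a(x-x_a)$ such that

$$
A_aF(x_a,v_a)=e_1,\qquad A_aP(x_a,u_a)=e_2,\qquad\|A_a^{\pm1}\|\le C.
$$

Put $V_\ell=\{\|\xi\|\le\ell r_0,\ \|u-u_a\|\le\ell r_0\}$. The bound on $A_a^{\pm1}$ is known beforehand. We can therefore choose $r_0\le1/20$, and then the balls, so that $\operatorname{supp}\chi_a\subset V_1$, $V_{20}\subset\mathbb R^n\times\mathcal U$, and

$$
\|A_aF(x,v_a)-e_1\|\le\tfrac1{10},\qquad\|A_aP(x,u)-e_2\|\le\tfrac1{20}\qquad\text{on }V_{20}. \tag{4}
$$

*Design.* Let $w_j=2^{-j}w_0$ for $0\le j\le J$. Here $w_0$ and the constant $c_g$ below are small. At level $j$, write $w=w_j$ and place starting points $s$ on a grid of mesh $c_gw$ in the disc

$$
\{\xi_1=-2r_0,\ \|\xi_\perp\|\le4r_0\},\qquad\xi_\perp=(\xi_2,\dots,\xi_n).
$$

Rollout $(j,s)$ lasts $5r_0$ and applies $v_a$, with brief interruptions. At each multiple of $c_gw$ in time, it runs through a grid of $\mathcal U$ of mesh $c_gw$ and records one sample of $\zeta$ at each value. The interruptions last at most $c_gw$ in total.

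*Local fits.* Let $\{\chi_Q\}$ be a smooth partition of unity in $(\xi,u)$, formed by translating and scaling one fixed function, with $\chi_Q$ supported in a lattice cube $Q$ of side $2w$. For each $Q$ meeting $V_1$, let $\pi_Q$ be a polynomial of degree at most $\lceil\beta\rceil-1$ that minimizes the largest error on the level-$j$ samples in $Q$. Ties are broken by a fixed rule. Set

$$
\zeta_{j,a}=\chi_a\sum_Q\chi_Q\pi_Q,\qquad\zeta_j=\sum_a\zeta_{j,a}.
$$

Assign each cube to the first level-$j$ rollout, in a fixed order, that has a sample in it. For $j\ge1$, the *strand* of rollout $(j,s)$ in patch $a$ is

$$
g_{j,s}=\sum_{Q\text{ assigned to }s}\chi_Q\,(\zeta_{j,a}-\zeta_{j-1,a}). \tag{5}
$$

From now on, $s$ ranges over all patches. For a fixed $\zeta$, all strands are deterministic.

Call a curve $(x(t),u(t))$ *admissible* if it is $C_1$-Lipschitz and $\|\dot x-P(x,u)\|\le c_1$ almost everywhere. Here $C_1$ bounds the Lipschitz constants of shifted curves, and $c_1\max_a\|A_a\|\le1/20$. Shifted curves with $\|e_0\|\le c$ are admissible.

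**Lemma 3.** Under Assumption 1, the following hold with $w=w_j$, $j\ge1$.

1. $\sup\|\zeta_j-\chi\zeta\|\le Cw^\beta$, and $\zeta_j-\zeta_{j-1}=\sum_sg_{j,s}$ with at most $Cw^{1-n}$ terms.
2. Each strand is bounded by $Cw^\beta$ and is $Cw^{\beta-1}$-Lipschitz. Every point is within $2w$ of the supports of at most $C$ level-$j$ strands.
3. Each strand can be computed from at most $C$ rollouts, which can be listed before any of them is run.
4. In any interval of length at most one, an admissible curve spends time at most $Cw$ within $2w$ of the support of a given strand.

*Proof.* Work in one patch. Let $\Phi_s$ be the solution from $s$ with the constant input $v_a$. By (4), it stays in $\|\xi\|\le10r_0$. By Grönwall's inequality, rollout $(j,s)$ stays within $Cc_gw$ of it.

From any state in $V_2$, the backward flow reaches $\xi_1=-2r_0$ within time $4.5r_0$, at a point with $\|\xi_\perp\|\le3r_0$. The samples are therefore $Cc_gw$-dense in $V_2$, with $C$ independent of $c_g$. For small $w_0$, all cubes under consideration lie in $V_2$.

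Markov's polynomial inequality gives $\sup_Q\|\nabla\pi\|\le Cw^{-1}\sup_Q\|\pi\|$ for polynomials of the given degree. For small $c_g$, it follows that $\sup_Q\|\pi\|$ is at most twice the maximum over the samples in $Q$.

Let $\pi^z$ be the Taylor polynomial of $\zeta$ at $z\in Q$. It is within $Cw^\beta$ of $\zeta$ on $Q$. By the minimizing property of $\pi_Q$ and the preceding paragraph,

$$
\|\pi_Q-\pi^z\|+w\|\nabla(\pi_Q-\pi^z)\|\le Cw^\beta\quad\text{on }Q.
$$

This gives the approximation bound in part 1. The count follows because the disc has dimension $n-1$. To bound $\zeta_{j,a}-\zeta_{j-1,a}$ and its gradient at $z$, subtract $\pi^z$ from every polynomial in both sums. Together with $\|\nabla\chi_Q\|\le C/w$, this gives the bounds in part 2. The overlap bound holds because a ball of radius $Cw$ meets boundedly many cubes.

A strand is determined by the samples of levels $j$ and $j-1$ whose states lie within $Cw$ of $\Phi_s$. By (4), the curves $\Phi_s$ are graphs over $\xi_1$, with slope at most $1/9$, that solve one Lipschitz differential equation. If two of them come within $Cw$ of each other, Grönwall's inequality places their starting points within $C'w$. There are boundedly many such grid points. This proves part 3.

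For part 4, write the second coordinate of $\Phi_s$ as $h(\xi_1)$, and extend $h$ to a $1/9$-Lipschitz function on $\mathbb R$. Split the time interval into boundedly many pieces, so short that any piece of the curve meeting $V_2$ stays in $V_3$. On such a piece, $\|\dot\xi-e_2\|\le1/10$, so $\xi_2-h(\xi_1)$ increases at rate at least $1/2$. Within $2w$ of the support of the strand, this quantity is $O(w)$. ∎

Running the whole design gives pointwise error $\varepsilon$ with $O(\varepsilon^{-(n-1)/\beta})$ rollouts. We now omit most of them.

### B. A Randomized Predictor

Put $H'=H+\log((2+T)/\delta)$ and $\Lambda=J^7H'$. Draw independent Bernoulli variables $X_{j,s}$ with means

$$
p_j=\min\{1,\ \Lambda\,w_j^{1-\rho}(w_j/w_J)^{2\beta}\}. \tag{6}
$$

Compute $\zeta_0$ and the strands with $X_{j,s}=1$, and output

$$
\hat\zeta=\zeta_0+\sum_{j=1}^J\sum_s\frac{X_{j,s}}{p_j}\,g_{j,s}. \tag{7}
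$$

This predictor has mean $\zeta_J$, whatever the unknown flow does to the sample locations. Its error is

$$
E:=\hat\zeta-\chi\zeta=(\zeta_J-\chi\zeta)+\sum_jS_j,\qquad S_j=\sum_s\Big(\frac{X_{j,s}}{p_j}-1\Big)g_{j,s}.
$$

If $p_j=1$, then $S_j=0$. Otherwise, Lemma 3 and (6) give $\sup\|S_j\|\le Cw_J^{\beta-1}/\Lambda$, and also $\operatorname{Lip}S_j\le C/\Lambda$ when $\beta\ge2$. Hence

$$
\sup\|E\|\le Cw_J^{\beta-1},\qquad\text{and}\qquad\operatorname{Lip}\hat\zeta\le C\ \text{ if }\beta\ge2. \tag{8}
$$

Divide $[0,T]$ into consecutive *windows* of length $\tau=J^{-2}$, the last possibly shorter.

**Lemma 4.** Let Assumption 1 hold, and let $\Gamma$ consist of the admissible shifted curves of a family of complexity $(\rho,H)$. Let $\Pi(x,u)$ be a deterministic, bounded, Lipschitz matrix function. With probability at least $1-\delta$, both statements below hold.

1. The predictor uses at most $CJ^8H'w_J^{-\beta q(\rho)}$ rollouts.
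2. For every initial segment $I$ of a window, every $\gamma\in\Gamma$, and every continuous curve $\gamma'$ with $D=\sup_I\|\gamma'-\gamma\|\le w_J$,

$$
\Big\|\int_I(\Pi E)(\gamma'(t))\,dt\Big\|\le C\tau\,(w_J^\beta+JD). \tag{9}
$$

*Proof.* *Cost.* The expected number of selected strands at scale $w$ is at most

$$
C\min\{w^{1-n},\ \Lambda w_J^{-2\beta}w^{2\beta+2-n-\rho}\}.
$$

If $2\beta\le n-2+\rho$, the second term is at most $\Lambda w_J^{-(n-2+\rho)}$. Otherwise, put $w_*=w_J^{2\beta/(2\beta+1-\rho)}$. Using the first term for $w\ge w_*$ and the second for $w\le w_*$ bounds the minimum by $\Lambda w_*^{1-n}$. In either case, it is at most $\Lambda w_J^{-\beta q(\rho)}$. Summing over levels and applying Chernoff's bound proves part 1 with failure probability at most $\delta/2$.

*A deviation bound.* Multiplication by $\Pi$ preserves parts 2 and 4 of Lemma 3, so we omit it. Fix a window and a level with $p=p_j<1$ and $w=w_j$. Suppose that deterministic numbers $a_s$ satisfy $\max|a_s|\le Aw$ and $\sum|a_s|\le A$. The variables $(X_{j,s}/p-1)a_s$ are independent, centered, and bounded by $Aw/p$. Their total variance is at most $A^2w/p$. Bernstein's inequality [22] gives

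$$
\Big|\sum_s\Big(\frac{X_{j,s}}p-1\Big)a_s\Big|\le2A\Big(\sqrt{\frac{\vartheta w}p}+\frac{\vartheta w}p\Big) \tag{10}
$$

except with probability $2e^{-\vartheta}$.

For $i\ge0$, choose a net $\Gamma_i\subset\Gamma$ of radius $2^{-i}w$ on the window, with $\log|\Gamma_i|\le CH2^{i\rho}w^{-\rho}(i+J)$. For now, restrict the right endpoint of $I$ to a grid of mesh $w_J$. By Lemma 3, (10) applies componentwise in three cases:

- **(a)** $a_s=\int_Ig_{j,s}(\gamma_0)\,dt$ for $\gamma_0\in\Gamma_0$, with $A=Cw^\beta$.
- **(b)** $a_s=\int_I[g_{j,s}(\gamma_i)-g_{j,s}(\gamma_{i-1})]\,dt$ for $\gamma_i\in\Gamma_i$ and $\gamma_{i-1}\in\Gamma_{i-1}$ at distance at most $3\cdot2^{-i}w$, with $A=C2^{-i}w^\beta$.
- **(c)** $a_s$ is the time in the window that $\gamma_0\in\Gamma_0$ spends within $2w$ of $\operatorname{supp}g_{j,s}$, with $A=C$.

Take $\vartheta_i=C(i+1)2^{i\rho}w^{-\rho}JH'$, using $i=0$ in (a) and (c). A union bound over windows, levels, endpoints, indices $i$, and net elements has total failure probability at most $\delta/2$. By (6),

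$$
\vartheta_iw/p\le C(i+1)2^{i\rho}(w_J/w)^{2\beta}J^{-6}.
$$

*Curves in $\Gamma$.* Approximate $\gamma\in\Gamma$ by its nearest net elements and sum (a) and (b). Since $S_j$ is continuous and $\rho<1$,

$$
\Big\|\int_IS_j(\gamma)\,dt\Big\|\le Cw_J^\beta J^{-3}\sum_{i\ge0}(i+1)2^{-i(1-\rho)}\le Cw_J^\beta J^{-3}.
$$

The bound on $\sup\|S_j\|$ removes the restriction on the endpoint. Summing over levels and adding the bias from Lemma 3 proves (9) for $\gamma'=\gamma$.

*Nearby curves.* In case (c), $\sum a_s\le C\tau$, so (10) gives $\sum(X_{j,s}/p+1)a_s\le C\tau$. Choose $\gamma_0$ within $w$ of $\gamma$. The segment from $\gamma(t)$ to $\gamma'(t)$ then stays within $2w$ of $\gamma_0(t)$. Therefore

$$
\int_I\|S_j(\gamma')-S_j(\gamma)\|\,dt\le Cw^{\beta-1}D\sum_s(X_{j,s}/p+1)a_s\le C\tau D.
$$

Summing over the $J$ levels completes the proof. ∎

If the selected strands would exceed the budget in part 1, the learner outputs zero. The budget is thus deterministic.

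## IV. Minimax Tubes

### A. Prediction and Tracking

The learned trajectory depends on $E$, so it is not a fixed curve to which a concentration inequality applies. We show that on each window it is close to a shifted curve.

**Lemma 5.** On the event of Lemma 4, for large $J$, consider any task of the family that is robust for $P$, with $P$-trajectory $x$. If $y(0)=x_0$ and

$$
\dot y=(P+\Pi E)(y,\kappa(t,y))+d_0(t),\qquad\sup\|d_0\|\le Cw_J^\beta,
$$

then $\sup_{[0,T]}\|y-x\|\le C'w_J^\beta$.

*Proof.* Put $e=y-x$. Let $[0,t_1]$ be the largest interval on which

$$
\|e(t)\|\le Jw_J^\beta,\qquad(1+K)\|e(t)-e(t_0)\|\le w_J, \tag{11}
$$

where $t_0$ is the left endpoint of the window containing $t$. Let $R=\sup_{[0,t_1]}\|e\|$.

On one window, truncated at $t_1$, put $\omega=\sup\|e(t)-e(t_0)\|$. The curve $(y,\kappa(t,y))$ is within $(1+K)\omega$ of the shifted curve with $e_0=e(t_0)$, which is admissible. Integrating the equation for $e$ and using (9) gives

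$$
\omega\le C\tau R+C\tau(w_J^\beta+J\omega).
$$

Since $J\tau=1/J$ is small, $\omega\le C\tau(R+w_J^\beta)$.

Substitute this into (9). The total disturbance then has integral at most $C\tau(w_J^\beta+R/J)$ over any subinterval of a window. Its signed norm is therefore at most $C(w_J^\beta+R/J)$. Lemma 1 gives $R\le C(w_J^\beta+R/J)$, and hence $R\le C'w_J^\beta$. Since $\beta\ge1$, both inequalities in (11) are strict for large $J$. By continuity, $t_1=T$. ∎

**Theorem 1 (Prediction tubes).** Let $\zeta\in\mathcal C(\beta,L)$, $\beta\ge1$, and let Assumption 1 hold with $P=F$. Fix a family of complexity $(\rho,H)$ whose tasks are robust for $F$. For small $\varepsilon$ and any $\delta\in(0,1)$, the predictor (7) can be built from

$$
N\le C\,\varepsilon^{-q(\rho)}\Big(H+\log\frac{2+T}\delta\Big)\log^8\frac1\varepsilon \tag{12}
$$

rollouts so that the following holds with probability at least $1-\delta$.

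For each task in the family, let $x$ be its true trajectory, and let $\hat x$ solve $\dot{\hat x}=(F_0+\hat\zeta)(\hat x,\kappa(t,\hat x))$ from $x_0$. If either trajectory stays in $\mathcal Z$, then

$$
\sup_{t\in[0,T]}\|x(t)-\hat x(t)\|\le\varepsilon.
$$

The learner needs the bounds $K,T,\rho,H$, but not the tasks themselves.

*Proof.* Choose the least $J$ with $C'w_J^\beta\le\varepsilon$. Lemma 4 gives (12). Apply Lemma 5 with $\Pi=I$ and $d_0=0$. Wherever $\chi=1$, we have $F+E=F_0+\hat\zeta$.

If $\hat x$ stays in $\mathcal Z$, it solves the equation of Lemma 5. If $x$ stays in $\mathcal Z$, the solution $y$ of that equation stays where $\chi=1$, so $y=\hat x$ by uniqueness. ∎

For matched uncertainty, the tube can be centered on the nominal reference. We learn the inverse of the input map, which avoids the delayed input used in [1].

**Theorem 2 (Tracking tubes).** Let $B$ have full column rank, and let $\zeta=B\phi$ with $\phi\in\mathcal C(\beta,L)$, $\beta\ge2$, and $\|\partial_u\phi\|\le1/2$. Let Assumption 1 hold with $P=F_0$, and let $\mathcal U$ contain the $(L+1)$-neighborhood of the inputs in $\mathcal Z$. Fix a family of complexity $(\rho,H)$ whose tasks are robust for $F_0$ and whose nominal trajectories $\bar x$ stay in $\mathcal Z$.

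For small $\varepsilon$, the budget (12) suffices to construct a bounded, $C$-Lipschitz function $\hat\psi$ such that, with probability at least $1-\delta$, the controller

$$
u=\kappa(t,x)+\hat\psi(x,\kappa(t,x)) \tag{13}
$$

gives $\sup_t\|x-\bar x\|\le\varepsilon$ for every task in the family.

*Proof.* The map $(x,u)\mapsto(x,\nu)$, with $\nu=u+\phi(x,u)$, is a bi-Lipschitz bijection. Write its inverse as $u=\nu+\psi(x,\nu)$. Then $\|\psi\|\le L$, and $\psi\in\mathcal C(\beta,C)$ by the inverse function theorem.

Each sample of $\zeta$ reveals $\phi$, and hence a sample of $\psi$. Place the patches and cubes in $(x,\nu)$-space. The samples remain $Cc_gw$-dense, because the probes cover $\mathcal U$ and the change of variables is bi-Lipschitz. The crossing rollouts still follow $F(x,v_a)$. Thus Lemmas 3–5 and (8) apply with target $\psi$ and error $E=\hat\psi-\chi\psi$.

Where $\chi=1$, Taylor's formula shows that the closed-loop field under (13) is

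$$
F_0+\Pi E+O(\|E\|^2),\qquad\Pi(x,\nu)=B(x)\big[I+\partial_u\phi(x,\nu+\psi(x,\nu))\big],
$$

evaluated at $\nu=\kappa(t,x)$. Since $\beta\ge2$, $\Pi$ is Lipschitz, and (8) bounds the remainder by $Cw_J^{2\beta-2}\le Cw_J^\beta$. Lemma 5 applies up to the first exit from $\{\chi=1\}$, and its conclusion rules out such an exit. By (8), the input stays in $\mathcal U$. ∎

**Remark 1.** If the input rate is limited, one can regard $(x,u)$ as the state and $\dot u$ as the input. When its hypotheses hold for this extended system, Theorem 1 applies with $n+m$ in place of $n$. The resulting exponent is still below $(n+m-1)/\beta$.

### B. Calibration and Robust Motion Planning

**Corollary 1.** Let $N_2\ge1/\alpha$ calibration tasks and a test task be exchangeable and independent of training. Use the score $\sup_t\|x-\hat x\|$, and let $\hat r$ be the quantile in Lemma 2.

1. The tube of radius $\hat r$ around $\hat x$ has coverage at least $1-\alpha$ for every $\zeta$ for which the trajectories exist. Here the learner outputs zero if its construction fails.
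2. If the hypotheses of Theorem 1 hold and the calibration trajectories stay in $\mathcal Z$, then the budget (12) with $\rho=0$ and $H=C\log(2N_2)$ gives $\hat r\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* For part 1, condition on training and apply Lemma 2. For part 2, condition on the calibration tasks and apply Theorem 1 to this finite family. ∎

Coverage is therefore distribution-free, and smoothness is used only to bound the width. With the Hölder bound, exchangeability can also be dropped.

**Corollary 2.** Apply Theorem 1 to $\mathcal T_k$, and let the state–input constraint sets be contained in $\mathcal Z$. With probability at least $1-\delta$, both statements below hold for every plan in $\mathcal T_k$, however it is selected.

1. If its predicted trajectory satisfies the constraints with margin $(1+K)\varepsilon$, its true trajectory satisfies them.
2. If its true trajectory satisfies the constraints with margin $2(1+K)\varepsilon$, it passes the test in part 1.

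*Proof.* In either case, one trajectory stays in $\mathcal Z$. The two state–input curves are then within $(1+K)\varepsilon$ of each other. ∎

### C. Lower Bounds

Fix any plant with a point $(x_*,u_*)$, $u_*\in\operatorname{int}\mathcal U$, at which $F_0$ and some column of $B$ are linearly independent. We may take it to be the first column, $b$. Let $\mathcal Z$ be a small closed neighborhood of this point, and let $T=\Delta$ be a small fixed horizon. Take references with $\bar x(0)$ near $x_*$ and $\bar u$ near $u_*$ in $C^k$.

The uncertainties constructed below tend uniformly to zero. Consequently, Assumption 1 holds, the tasks are robust, and their trajectories stay in $\mathcal Z$.

A causal tracking controller has *gain $K$* if its inputs are bounded by $K$ and are a $K$-Lipschitz function of the state history, in the sup norm. Some such limit is needed, since unlimited gain can reject matched uncertainty without data.

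**Theorem 3.** In this setting, fix $\beta\ge1$, $L$, and $K$. There is $c>0$ such that the following hold for small $\varepsilon$ and every learner.

1. If $N\le c\varepsilon^{-q(0)}$, there is a matched, input-independent $\zeta\in\mathcal C(\beta,L)$ for which the prediction error exceeds $\varepsilon$ with probability at least $1/2$. The task is drawn uniformly from a finite set known to the learner. The same holds for the tracking error if the learner outputs gain-$K$ controllers.
2. If $N\le c\varepsilon^{-q(1/k)}$, there is a matched $\zeta\in\mathcal C(\beta,L)$ for which, with probability at least $1/2$, the prediction error exceeds $\varepsilon$ on some task of $\mathcal T_k$.

*Proof.* Put $\rho=0$ in part 1 and $\rho=1/k$ in part 2.

*Cells.* Choose flow-box coordinates $(\xi_1,\xi_\perp)$ near $x_*$ in which $F_0(\cdot,u_*)=e_1$. A *lane* is a set

$$
0\le\xi_1\le\Delta,\qquad\|\xi_\perp-\xi_\perp^0\|\le w,
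$$

with $\xi_\perp^0$ on a grid of mesh $3w$. There are $M\asymp w^{1-n}$ lanes. Divide each lane into $n_b=\lceil w^{-\rho}\rceil$ equal *blocks*. Divide the middle third of each block into $r$ equal *cells*, where either $r=1024$ or $r=\lfloor w^{\rho-1}\rfloor$. Each cell has length $h=\Delta/(3n_br)\ge cw$.

Let $\varphi_i\ge0$ be a product bump supported in cell $i$, obtained by rescaling a fixed function. Choose it to be independent of $\xi_\perp$ within $w/2$ of the lane's axis. For signs $\sigma_i$, set

$$
\zeta_\sigma(x,u)=a\,w^\beta\,b(x)\,g(u)\sum_i\sigma_i\varphi_i(x). \tag{14}
$$

In part 1, take $g=1$. In part 2, let $g$ be a smooth step in $u_1-u_{*,1}$, equal to zero below $c_2w/3$ and one above $2c_2w/3$. We choose the constant $c_2$ small, and then $a$ small. This ensures $\zeta_\sigma\in\mathcal C(\beta,L)$.

*Tasks.* Each task starts on the axis of a lane at $\xi_1=0$ and has a set $S$ of active blocks. In part 1, $\bar u=u_*$ and the only block is active.

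In part 2, $S$ is arbitrary. During each active block, add to the first coordinate of $u_*$ a smooth pulse equal to $c_2w$ on the middle half of the block. The pulses have $C^k$ norm at most $Cc_2wn_b^k\le Cc_2$, so these tasks belong to $\mathcal T_k$.

Let $z^\sigma$ be the true state–input curve. By Grönwall's inequality and the choice of constants, it stays within $w/2$ of the axis. It also satisfies $\|u-\bar u\|<c_2w/3$ and $\dot\xi_1=1+O(w)$. Since $w$ is much smaller than a block, $g$ equals one in the cells of active blocks and zero in the others. Changing variables from $t$ to $\xi_1$ gives, for any $\sigma'$,

$$
\int_0^\Delta\big\langle b(x_*),(\zeta_\sigma-\zeta_{\sigma'})(z^\sigma)\big\rangle dt=\sum_{\ell\in S}Y_\ell+O(w^{\beta+1}),\qquad Y_\ell=\sum_{i\in\text{block }\ell}a_i(\sigma_i-\sigma_i'). \tag{15}
$$

Here $a_i$ is the integral of $aw^\beta\langle b(x_*),b\rangle\varphi_i$ along the axis. It is independent of $S,\sigma,\sigma'$, and $a_i\ge A:=cw^\beta h$.

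*Two indistinguishable plants.* Draw $\sigma$ uniformly. Call a cell *touched* if a training rollout meets it, and reveal the signs of all touched cells to the learner. Changing untouched signs changes no rollout. Thus, given the transcript and the learner's randomness, those signs are independent and uniform. Resample them to obtain a conditionally independent copy $\sigma'$. Choose a lane uniformly and independently.

Suppose that the learner's output succeeds on this lane for both plants. For each relevant task, the two states and the two inputs are then within $C\varepsilon$ of each other. Subtracting the integral forms of (2) bounds the left side of (15) by $C\varepsilon$. For tracking, both states are within $\varepsilon$ of the reference, and the same argument applies with the integral taken along the axis.

In part 2, take $S$ to be first the blocks with $Y_\ell>0$ and then those with $Y_\ell<0$. In every case, joint success implies

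$$
\sum_\ell|Y_\ell|\le C(\varepsilon+w^{\beta+1}). \tag{16}
$$

*Counting.* A rollout has bounded length in state space, so it touches at most $C/w$ cells. If

$$
N\le c\,wMn_br, \tag{17}
$$

at most $1/32$ of all cells are touched. A uniformly chosen block then has more than half its cells touched with probability at most $1/16$.

For any other block, $Y_\ell$ is a sum of at least $r$ independent signs with coefficients at least $A$. By the Erdős–Littlewood–Offord inequality [23], such a sum lies in a given open interval of length $2A$ with probability at most $r^{-1/2}$. Hence

$$
\Pr\big(|Y_\ell|<A\sqrt r/32\big)\le\tfrac1{32}+r^{-1/2}\le\tfrac1{16}.
$$

The expected fraction of blocks in the chosen lane with $|Y_\ell|<A\sqrt r/32$ is therefore at most $1/8$. By Markov's inequality, with probability at least $3/4$,

$$
\sum_\ell|Y_\ell|\ge n_bA\sqrt r/64\ge c\,w^\beta/\sqrt r.
$$

Since $r\le1/w$, this contradicts (16) when $\varepsilon\le c'w^\beta/\sqrt r$ and $w$ is small.

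Joint success thus has probability at most $1/4$. By conditional independence and Jensen's inequality, success for one plant has probability at most $1/2$. The same bound holds for some fixed $\sigma$.

Finally, choose $w$ so that $\varepsilon\asymp w^\beta/\sqrt r$. The two choices of $r$ in (17) give

$$
\varepsilon\asymp w^\beta,\quad N\le cw^{-(n-2+\rho)},\qquad\text{or}\qquad\varepsilon\asymp w^{\beta+(1-\rho)/2},\quad N\le cw^{-(n-1)}.
$$

These are the two exponents in (1). ∎

The next result shows that signed errors, randomization, and departure from the task references are each necessary for the optimal rate.

**Theorem 4.** In the setting of Theorem 3, suppose that a learner succeeds with probability greater than $1/2$ for every sufficiently small $\zeta\in\mathcal C(\beta,L)$ and every task with constant $\bar u$.

1. If success means $\sup_{\mathcal Z}\|\hat\zeta-\zeta\|\le\varepsilon$, then $N\ge c\varepsilon^{-(n-1)/\beta}$. The same holds if success means that a gain-$K$ controller makes the residual $R(t)=\dot x-F_0(x,\kappa(t,x))$ satisfy $\int_0^\Delta\|R\|\,dt\le\varepsilon$.
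2. If success means prediction error at most $\varepsilon$ and the learner is deterministic, then $N\ge c\varepsilon^{-(n-1)/\beta}$.
3. If success means prediction error at most $\varepsilon$, and each rollout stays within $K\sup\|\zeta\|$ of the state–input reference of one such task, then $N\ge c\varepsilon^{-(n+m-1)/\beta}$.

*Proof.* For parts 1 and 2, use (14) with $\rho=0$ and $r=\lfloor1/w\rfloor$. Condition (17) becomes $N\le cw^{1-n}$.

In part 1, joint success implies

$$
\int_0^\Delta\|(\zeta_\sigma-\zeta_{\sigma'})(\bar x)\|\,dt\le C\varepsilon.
$$

This is immediate for the first criterion. For the second, Grönwall's inequality places both trajectories within $C\varepsilon$ of $\bar x$, so their residuals differ by $(\zeta_\sigma-\zeta_{\sigma'})(\bar x)+O(\varepsilon)$.

With probability at least $15/16$, half the cells of the lane are untouched. Thus, for small $w$, the signs differ in at least $r/8$ cells with probability at least $3/4$. The integral is then at least $cw^\beta$, and the proof concludes as before.

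For part 2, run the learner on $\zeta=0$ and choose a lane with at least half its cells untouched. In (14), give these cells the common coefficient $+1$ or $-1$, and give all others the coefficient zero. Both plants produce the same transcript. They have $|Y_1|\ge rA\ge cw^\beta$, which contradicts (16) for $\varepsilon\le c'w^\beta$.

For part 3, build the lanes and bumps in $(x,u)$-space, using the flow of $(F_0,0)$, with $g=1$, $\rho=0$, and $r=1024$. There are now $M\asymp w^{1-n-m}$ lanes, and their axes are constant-input references. Since $K\sup\|\zeta_\sigma\|\le Caw$, each permitted rollout meets at most one lane when $a$ is small. Thus $N\le M/32$ replaces (17), and the rest of the proof of Theorem 3 applies with $\varepsilon\asymp w^\beta$. ∎

The score in [1] is $\sup_t\|R(t)\|$, so part 1 limits that score for every predictor that yields a bounded-gain controller. The training rollouts in [1] apply the reference inputs, so they are of the type covered by part 3.

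## V. Examples

The two nominal plants studied in [1] have $(n,m)=(3,2)$ and $(6,2)$, and both have input matrices of rank two. After a cutoff outside the region of interest, they fit (2). For small uncertainty, they satisfy Assumption 1 on compact sets that exclude nominal equilibria. The table lists the resulting worst-case exponents of $1/\varepsilon$ over $\mathcal C(\beta,L)$. These are values of the proved bounds, not simulation results.

| Plant | $\beta$ | Training along references (lower bound) | Pointwise model | All $C^2$ plans | One new task |
|---|---|---|---|---|---|
| Three-state system | 1 | 4 | 2 | 8/5 | 4/3 |
| Planar VTOL | 1 | 7 | 5 | 9/2 | 4 |
| Planar VTOL | 2 | 7/2 | 5/2 | 9/4 | 2 |

## VI. Conclusion

We have determined, up to logarithmic factors, the number of noiseless rollouts needed for a tube of prescribed width under Hölder uncertainty, assuming crossing and bounded disturbance gain. The optimal tube is polynomially thinner than the smallest model error attainable with the same data budget. Conformal calibration preserves this rate. Allowing a planner to choose among all inputs in a $C^k$ ball changes the exponent from $q(0)$ to $q(1/k)$.

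The results rely on resets and, for the exponents in (1), on unrestricted input rates. The constants can grow exponentially with the dimension. Optimal rates with measurement noise, without resets, or for tasks that include hovering are not addressed here.
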